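\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newenvironment{pf}{\vspace{1ex}\noindent{\bf Proof}\hspace{0.5em}}{\hfill$\blacksquare$\vspace{1ex}}
\newcommand{\AM}{\mathbf{A}}
\newcommand{\GM}{\mathbf{G}}
\newcommand{\PM}{\mathbf{P}}
\newcommand{\IM}{\mathbf{I}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\wv}{\mathbf{w}}
\newcommand{\fv}{\mathbf{f}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{On the exact worst-case exponent of\\ the sliding-window Kaczmarz algorithm}
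\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sliding-window Kaczmarz algorithm, also known as the affine projection algorithm, projects onto the $K$ most recent equations at every step. We determine its worst-case contraction per sweep over systems with $m\ge 2K$ linearly independent rows and condition number at most $\kappa>1$. Up to constants depending only on $\kappa$, the fraction of the squared error removed is $K^{-\beta}\log^{-2}(2m/K)$, where
\[
\beta=\frac4\pi\arctan\frac{\kappa-1}{\kappa+1}.
\]
Matching bounds are obtained for all relaxation parameters in $(0,1]$. The convergence bound comes from a frequency-domain identity with a multiplier of fractional order, and it extends to overlapping blocks in which each row is used consecutively. A block Toeplitz construction attains the bound.
\end{abstract}

\section{Problem Statement}
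This note concerns the convergence speed of the Kaczmarz algorithm (KA) \cite{kacz} when successive steps share equations. Consider
\begin{align}
\AM\xv=\bv,
\end{align}
where $\AM\in\R^{m\times n}$. Except in Corollary~\ref{cor.over}, the rows of $\AM$ are linearly independent, and $\kappa>1$ is an upper bound on the ratio of the extreme singular values. Given a starting point $\xv_0$, we let $\xv$ be the solution nearest to it.

For $S\subset\{1,\dots,m\}$, let $\PM_S$ be the orthogonal projector onto the span of the rows in $S$. A \emph{sweep} processes blocks $S_1,\dots,S_N$ which together contain all rows. Step $t$ moves the iterate towards the solution set of the equations in $S_t$, with relaxation parameter $0<\lambda\le1$. Writing $\PM_t\triangleq\PM_{S_t}$, the error $\theta_t\triangleq\xv_t-\xv$ obeys
\begin{align}
\theta_t=(\IM-\lambda\PM_t)\theta_{t-1},\qquad t=1,\dots,N.
\label{eq.dy}
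\end{align}
Let $\MM$ be the map $\theta_0\mapsto\theta_N$ on the row space of $\AM$, and let $\rho\triangleq\|\MM\|$. All norms are Euclidean or spectral. Thus $1-\rho^2$ is the fraction of the squared error that a sweep is guaranteed to remove.

Row $i$ is \emph{active} at step $t$ if $i\in S_t$. The sweep is \emph{consecutive} if the steps at which any given row is active form an interval. The classical KA and its block version over a partition are consecutive. Our main example is the \emph{sliding window} of length $K$,
\begin{align}
S_t=\{t-K+1,\dots,t\}\cap\{1,\dots,m\},\qquad N=m+K-1.
\label{eq.win}
\end{align}
In adaptive filtering this is the affine projection algorithm of order $K$ \cite{ou}. It is also a multiplicative Schwarz method with overlapping subdomains for the matrix $\AM\AM^T$.

Much is known when there is no overlap. Dai and Sch\"on \cite{ds} treat the KA as a time-varying system and bound $\rho$ in terms of $m$, $\lambda$ and the smallest singular value. Subspace correction theory \cite{go,oz} shows that, for fixed $\kappa$ and $\lambda=1$, the quantity $1-\rho^2$ is at least of order $\log^{-2}m$. A logarithmic loss is unavoidable \cite{osw}. Further estimates and tight examples for the classical KA appear in \cite{sy,yd}, and \cite{xz} gives a variational identity for the norm of any given product of projections.

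With overlap, the estimates of \cite{go,oz} lose a further factor $K$. One might expect this loss to be an artifact, since reusing data ought to help. We show that the true worst-case loss is $K^\beta$, where
\begin{align}
\beta\triangleq\frac4\pi\arctan\frac{\kappa-1}{\kappa+1}=1-\frac4\pi\arctan\frac1\kappa\in(0,1).
\label{eq.beta}
\end{align}
More precisely, put $\gamma\triangleq\lambda K$ and $L\triangleq\log_2(2N/K)$. For the sweep \eqref{eq.win} with $m\ge2K$, we prove that
\begin{align}
\inf_{\AM}\,(1-\rho^2)\asymp\frac{\gamma(1+\gamma)^{1-\beta}}{(1+\gamma L)^2}.
\label{eq.main}
\end{align}
The infimum is over matrices with $m$ independent rows and condition number at most $\kappa$. Throughout, the constants hidden in $\asymp$ and the generic positive constants $c,C$ depend only on $\kappa$.

We keep the dynamical viewpoint of \cite{ds}. There, the displacement of the iterate is estimated by the Cauchy--Schwarz inequality, and integral quadratic constraints (IQCs) \cite{mr} are mentioned as a related tool. We replace that estimate by an IQC whose multiplier has order $1-\beta$. The use of sectorial fractional powers is in the spirit of Kato \cite{kato}. Power laws whose exponent depends on a conditioning constant are also known for conditional bases \cite{gg,nik}, and our examples use the same power singularity as Babenko's conditional bases \cite{bab}.

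Section~\ref{sec.res} proves the results, Section~\ref{sec.disc} compares them with other bounds, and Section~\ref{sec.sum} states what remains open.

\section{The new convergence result}
\label{sec.res}
Scale $\AM$ so that $\GM\triangleq\AM\AM^T$ has its spectrum in $[\kappa^{-1},\kappa]$. The principal submatrices of $\GM$ then have the same property, so
\begin{align}
\kappa^{-1}\|\PM_S\theta\|^2\le\|(\AM\theta)_S\|^2\le\kappa\|\PM_S\theta\|^2
\label{eq.equiv}
\end{align}
for all $S$ and $\theta$. Write $\theta_t=\AM^T\uv_t$, and let $\rv_t\triangleq\AM\theta_t=\GM\uv_t$ be the residual. The \emph{dissipation} of the sweep is
\begin{align}
D\triangleq\|\theta_0\|^2-\|\theta_N\|^2=\lambda(2-\lambda)\sum_{t=1}^N\|\PM_t\theta_{t-1}\|^2,
\label{eq.diss}
\end{align}
and $1-\rho^2$ is the minimum of $D/\|\theta_0\|^2$. Finally, let $\phi\triangleq\pi\beta/2$, so that $2/\cos\phi=\kappa+\kappa^{-1}$.

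The first theorem contains the main estimate.

\begin{Theorem}
\label{thm.N}
Let $\lambda=1$. For every consecutive sweep with $N$ blocks, it holds that
\begin{align}
\rho^2\le1-\frac{1}{3\kappa^2N^{\beta}}.
\end{align}
\end{Theorem}

\begin{pf}
Let $\vv_t=\uv_t-\uv_{t-1}$ and $\fv_t=\rv_t-\rv_{t-1}=\GM\vv_t$. The vector $\vv_t$ is supported in $S_t$, the vector $\rv_t$ vanishes on $S_t$, and $D=\sum_t\vv_t^T\fv_t$.

Suppose that row $i$ is active for $s_i\le t\le s_i'$. Then the $i$-th entry of $\fv_t$ is zero for $s_i<t\le s_i'$. Hence $\fv_t=\fv_t^-+\fv_t^+$, where $\fv_t^-$ keeps the entries with $t\le s_i$ and $\fv_t^+$ keeps those with $t>s_i'$. We have
\begin{align}
\sum_t\fv_t^-=-\rv_0,\qquad\sum_t\fv_t^+=\rv_N.
\label{eq.sums}
\end{align}
Introduce the complex signal and the positive semidefinite matrix
\begin{align*}
\wv_t&\triangleq\vv_t-e^{\ii\phi}\fv_t^--e^{-\ii\phi}\fv_t^+,\\
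\Gamma&\triangleq(\kappa\IM-\GM)(\GM-\kappa^{-1}\IM)=\frac{2}{\cos\phi}\GM-\IM-\GM^2.
\end{align*}
For $s<t$, the products $\vv_s^T\fv_t^-$, $(\fv_s^+)^T\vv_t$ and $(\fv_s^+)^T\fv_t^-$ vanish, because the supports are disjoint. Expanding therefore gives
\begin{align}
\re\big(e^{-\ii\phi}\wv_s^T\overline{\wv}_t\big)
&=\cos\phi\,(\vv_s^T\vv_t+\fv_s^T\fv_t)-\fv_s^T\vv_t-\vv_s^T\fv_t\nonumber\\
&=-\cos\phi\;\vv_s^T\Gamma\vv_t.
\label{eq.lag}
\end{align}
At equal times, $\fv_t^+$ is orthogonal to $\vv_t$ and to $\fv_t^-$. Thus $\|\wv_t\|^2=\|\vv_t\|^2+\|\fv_t\|^2-2\cos\phi\;\vv_t^T\fv_t$, and
\begin{align}
\cos\phi\,\big(\|\wv_t\|^2+\vv_t^T\Gamma\vv_t\big)=2\sin^2\phi\;\vv_t^T\fv_t.
\label{eq.lag0}
\end{align}

We now pass to the frequency domain. Let $W(\xi)=\sum_t\wv_te^{\ii t\xi}$ and $V(\xi)=\sum_t\Gamma^{1/2}\vv_te^{\ii t\xi}$, and let $\langle\cdot\rangle$ denote the mean over $\xi\in[-\pi,\pi]$. With $q=1-1/N$, take the multiplier
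\begin{align*}
\Phi(\xi)=(1-qe^{\ii\xi})^{\beta-1}=\sum_{k\ge0}\Phi_ke^{\ii k\xi}.
\end{align*}
Its coefficients are real and $\Phi_0=1$. We have $\langle\Phi\|W\|^2\rangle=\sum_{s\le t}\Phi_{t-s}\wv_s^T\overline{\wv}_t$, and similarly for $V$. So \eqref{eq.lag} and \eqref{eq.lag0} yield the identity
\begin{align}
\Big\langle\re(e^{-\ii\phi}\Phi)\,\|W\|^2+\cos\phi\,(\re\Phi)\,\|V\|^2\Big\rangle=2D\sin^2\phi.
\label{eq.iqc}
\end{align}

Write $1-qe^{\ii\xi}=de^{\ii\vartheta}$ with $|\vartheta|<\pi/2$, and note that $d\ge d\cos\vartheta\ge1/N$. By the concavity of the cosine on $[0,\pi/2]$, both weights in \eqref{eq.iqc} are at least
\begin{align*}
d^{\beta-1}\cos\Big(\beta\frac\pi2+(1-\beta)|\vartheta|\Big)\ge(1-\beta)d^{\beta-1}\cos\vartheta\ge\frac{1-\beta}{N^{1+\beta}d^{2}}.
\end{align*}
The stacked vector $Y=(W,V)$ consequently satisfies
\begin{align*}
\langle d^{-2}\|Y\|^2\rangle\le\frac{2N^{1+\beta}}{1-\beta}D\sin^2\phi.
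\end{align*}
Let $\chi(\xi)=\sum_{t\in\mathbb Z}\chi_te^{\ii t\xi}$, where $\chi_t=1$ on $[1,N]$ and $\chi_t=q^k$ at distance $k\ge1$ from this interval. Then $Y(0)=\langle Y\overline\chi\rangle$, and
\begin{align*}
\langle d^2|\chi|^2\rangle=\sum_t(\chi_t-q\chi_{t-1})^2=1-q^2+(N-1)(1-q)^2\le\frac3N.
\end{align*}
The Cauchy--Schwarz inequality now gives
\begin{align}
\|Y(0)\|^2\le\frac{6N^\beta}{1-\beta}D\sin^2\phi.
\label{eq.Yup}
\end{align}

It remains to evaluate $Y(0)$. Put $\vv=\uv_N-\uv_0$ and $\fv=\GM\vv$. By \eqref{eq.sums},
\begin{align*}
W(0)=\vv-\cos\phi\;\fv+\ii\sin\phi\,(\rv_0+\rv_N).
\end{align*}
Since $\|V(0)\|^2=\vv^T\Gamma\vv$ and $\|\fv\|^2\le\kappa\vv^T\fv$, we obtain
\begin{align*}
\frac{\|Y(0)\|^2}{\sin^2\phi}&=(\kappa+\kappa^{-1})\vv^T\fv-\|\fv\|^2+\|\rv_0+\rv_N\|^2\\
&\ge\frac{\|\theta_N-\theta_0\|^2+\|\theta_N+\theta_0\|^2}{\kappa}\ge\frac2\kappa\|\theta_0\|^2.
\end{align*}
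Combining this with \eqref{eq.Yup} shows that $D\ge(1-\beta)\|\theta_0\|^2/(3\kappa N^\beta)$. The theorem follows because $1-\beta=\frac4\pi\arctan\frac1\kappa\ge\frac1\kappa$.
\end{pf}

\begin{Remark}
The exponent is set by a phase condition. In \eqref{eq.iqc} the conditioning of $\AM$ costs the angle $\phi$, which leaves $\pi/2-\phi$ for the multiplier. A fractional integrator of order $1-\beta$ uses exactly this angle.
\end{Remark}

\vspace{2mm}
The next lemma compares the true trajectory with any path that moves only along active rows. It is a quantitative form of the output injection argument from adaptive identification \cite{and}.

\begin{Lemma}
\label{lem.path}
Let $\zv_0=\theta_0$, and suppose that $\zv_t-\zv_{t-1}$ lies in the range of $\PM_t$ for all $t$. With $\delta_t\triangleq\zv_t-(\IM-\lambda\PM_t)\zv_{t-1}$, it holds that
\begin{align}
\sum_t\|\PM_t(\zv_{t-1}-\theta_{t-1})\|^2\le\lambda^{-2}\sum_t\|\delta_t\|^2,
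\label{eq.shadow}
\end{align}
and
\begin{align}
D\le12\sum_t\Big(\lambda\|\PM_t\zv_{t-1}\|^2+\lambda^{-1}\|\zv_t-\zv_{t-1}\|^2\Big).
\label{eq.cost}
\end{align}
\end{Lemma}

\begin{pf}
The difference $\ev_t=\zv_t-\theta_t$ satisfies $\ev_t=(\IM-\lambda\PM_t)\ev_{t-1}+\delta_t$, with $\delta_t$ in the range of $\PM_t$. By orthogonality and convexity,
\begin{align*}
\|\ev_t\|^2&=\|(\IM-\PM_t)\ev_{t-1}\|^2+\|(1-\lambda)\PM_t\ev_{t-1}+\delta_t\|^2\\
&\le\|\ev_{t-1}\|^2-\lambda\|\PM_t\ev_{t-1}\|^2+\lambda^{-1}\|\delta_t\|^2.
\end{align*}
Summation, with $\ev_0=0$, gives \eqref{eq.shadow}. For \eqref{eq.cost}, insert $\theta_{t-1}=\zv_{t-1}-\ev_{t-1}$ into \eqref{eq.diss} and use $\|\delta_t\|^2\le2\|\zv_t-\zv_{t-1}\|^2+2\lambda^2\|\PM_t\zv_{t-1}\|^2$.
\end{pf}

We can now replace the length of the sweep by the overlap, and include relaxation.

\begin{Theorem}
\label{thm.K}
Let $0<\lambda\le1$, and consider a consecutive sweep in which every row is active at exactly $K$ of the $N$ steps. Then
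\begin{align}
\rho^2\le1-c\,\frac{\gamma(1+\gamma)^{1-\beta}}{(1+\gamma L)^2}.
\label{eq.upper}
\end{align}
For $\lambda=1$, it is enough that every row is active at most $K\le N$ times.
\end{Theorem}

\begin{pf}
Cut the sweep into periods at the times $t_j=\min(jK,N)$, and let $R_j$ be the set of rows used in period $j$. We first show that
\begin{align}
\|\theta_0\|^2\le C\sum_j\|\PM_{R_j}\theta_{t_{j-1}}\|^2+CL^2\sum_j\|\theta_{t_j}-\theta_{t_{j-1}}\|^2.
\label{eq.dyadic}
\end{align}
This is the classical dyadic argument, as used in \cite{osw,go}. The vector $\Delta_j=\uv_{t_j}-\uv_{t_{j-1}}$ is supported in $R_j$, and each row belongs to at most two of these sets. For each row $i$, choose one $j$ with $i\in R_j$ and write
\begin{align*}
(\rv_0)_i=(\rv_{t_{j-1}})_i-\sum_{l<j}(\GM\Delta_l)_i.
\end{align*}
By \eqref{eq.equiv}, the first terms account for the first sum in \eqref{eq.dyadic}. The range $1\le l<j$ splits into dyadic intervals, at most one of each length, and at most $L$ lengths occur in total. The intervals $I$ of one fixed length contribute a vector whose squared norm is at most
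\begin{align*}
\sum_I\Big\|\GM\sum_{l\in I}\Delta_l\Big\|^2\le2\|\GM\|^2\sum_l\|\Delta_l\|^2\le2\kappa\|\GM\|^2\sum_l\|\theta_{t_l}-\theta_{t_{l-1}}\|^2.
\end{align*}
The triangle inequality and $\|\theta_0\|^2\le\kappa\|\rv_0\|^2$ give \eqref{eq.dyadic}.

Suppose that $\lambda=1$. Apply Theorem~\ref{thm.N} to period $j$ and the rows in $R_j$. It bounds $\|\PM_{R_j}\theta_{t_{j-1}}\|^2$ by $3\kappa^2K^\beta$ times the dissipation of that period. Moreover, $\|\theta_{t_j}-\theta_{t_{j-1}}\|\le2\|\PM_{R_j}\theta_{t_{j-1}}\|$. Hence
\begin{align}
\|\theta_0\|^2\le CK^\beta L^2D,
\label{eq.one}
\end{align}
which proves the case $\lambda=1$ under the weaker assumption.

For general $\lambda$, put
\begin{align}
\tau\triangleq\min(K,\lceil1/\lambda\rceil).
\label{eq.tau}
\end{align}
Cut the sweep at the times $t_j'=\min(j\tau,N)$ instead. Let $R_j'$ be the rows used in the $j$-th new period, and let $D_j$ be the total dissipation in the periods $j-1$, $j$ and $j+1$. Then $\sum_jD_j\le3D$. As in \cite{ds}, the Cauchy--Schwarz inequality gives
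\begin{align}
\|\theta_t-\theta_s\|^2\le3\lambda\tau D_j
\label{eq.disp}
\end{align}
for all times $s,t$ in these three periods, endpoints included. Since $K\ge\tau$, every row in $R_j'$ is active at $\tau$ or more of their steps. Averaging over these steps, and letting $t$ run over the three periods, we get
\begin{align}
\|(\rv_{t'_{j-1}})_{R_j'}\|^2&\le\frac2\tau\sum_t\Big(\|(\rv_{t-1})_{S_t}\|^2+\|\rv_{t-1}-\rv_{t'_{j-1}}\|^2\Big)\nonumber\\
&\le C\Big(\frac1{\lambda\tau}+\lambda\tau\Big)D_j.
\label{eq.res}
\end{align}

If $\gamma\le1$, then $\tau=K$. Inserting \eqref{eq.disp} and \eqref{eq.res} into \eqref{eq.dyadic} gives $\|\theta_0\|^2\le C(\gamma^{-1}+\gamma L^2)D$, which implies \eqref{eq.upper}.

If $\gamma>1$, then $1\le\lambda\tau\le2$. Let $D'$ be the dissipation of the unrelaxed sweep over the blocks $R_j'$, started at $\theta_0$. Apply \eqref{eq.cost} to that sweep with the path $\zv_j=\theta_{t_j'}$. By \eqref{eq.disp} and \eqref{eq.res}, $D'\le CD$. The new sweep is consecutive and has $N'=\lceil N/\tau\rceil$ steps. Each row is active at most $K'=\min(N',\lceil K/\tau\rceil+1)$ times. Since $K'\le3\gamma$ and $N'/K'\le2N/K$, inequality \eqref{eq.one} yields $\|\theta_0\|^2\le C\gamma^\beta L^2D'$. This proves \eqref{eq.upper}.
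\end{pf}

The following theorem shows that \eqref{eq.upper} has the right order in $K$, $m$ and $\lambda$ simultaneously, and so completes the proof of \eqref{eq.main}.

\begin{Theorem}
\label{thm.low}
Let $\kappa>1$, $K\ge1$, $m\ge2K$ and $0<\lambda\le1$. There is a real $m\times m$ matrix with rows of equal norm and condition number at most $\kappa$ for which the sliding window \eqref{eq.win} has
\begin{align}
\rho^2\ge1-C\,\frac{\gamma(1+\gamma)^{1-\beta}}{(1+\gamma L)^2}.
\label{eq.lower}
\end{align}
\end{Theorem}

\begin{pf}
We construct a matrix and a path for which the right-hand side of \eqref{eq.cost} is small compared with $\|\zv_0\|^2$. Put $\alpha=\beta/2$, $\mu=1/\cos\phi$ and $\nu=\sqrt{\mu^2-1}$, so that $[\mu-\nu,\mu+\nu]=[\kappa^{-1},\kappa]$. With $\tau$ from \eqref{eq.tau}, let
\begin{align*}
p=3\tau,\qquad J=\lfloor(m-K)/p\rfloor,\qquad k_0=\lceil K/p\rceil.
\end{align*}
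In Steps 1--4 we assume that $K\ge20p$ and set $\ell=\lfloor K/(10p)\rfloor\ge2$. Then $1\le\lambda\tau\le2$, $J\ge10\ell$, $\ell\asymp\gamma$ and $J/k_0\asymp N/K$.

\emph{Step 1: two scalar functions.} Let
\begin{align*}
\mathcal F(\xi)=\sum_{|k|<\ell}\Big(1-\frac{|k|}\ell\Big)e^{\ii k\xi}=\frac{\sin^2(\ell\xi/2)}{\ell\sin^2(\xi/2)}
\end{align*}
be the Fej\'er kernel. Let $F(\xi)=\sum_kc_ke^{\ii k\xi}$ be the corresponding Fej\'er mean of $F_0(\xi)=(1-e^{\ii\xi})^{-\alpha}$. The coefficients $c_k$ are real and vanish unless $0\le k<\ell$, and $c_0=1$. Since $\alpha<1/2$, the function $F_0$ is square integrable, so $\sum_kc_k^2\le C$.

For $0<\pm\xi\le\pi$, the argument of $F_0$ is $\pm\alpha(\pi-|\xi|)/2$, which lies in $[-\phi/2,\phi/2]$. Therefore the two functions
\begin{align*}
\sin(\phi/2)\re F_0\pm\cos(\phi/2)\im F_0=|F_0|\sin(\phi/2\pm\arg F_0)
\end{align*}
are nonnegative, and they are at least $c\ell^\alpha$ for $0<\pm\xi\le2\pi/\ell$. We also have $\mathcal F(s)\ge4\sin^2(\ell s/2)/(\ell s^2)$. So the integral of $\mathcal F$ over an interval of length $2\pi/\ell$ with endpoint $\xi$ is at least $4\pi(\ell|\xi|+2\pi)^{-2}$. Convolution with $\mathcal F$ now shows that $F\ne0$, that $\vartheta=\arg F$ satisfies $|\vartheta|<\phi/2$, and that
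\begin{align}
|F|\sin(\phi/2-|\vartheta|)\ge c\,\ell^\alpha(1+\ell|\xi|)^{-2},\qquad|\xi|\le\pi.
\label{eq.slack}
\end{align}
In particular, $F(0)\ge c\ell^\alpha$.

For a constant $\eta>0$, to be fixed in Step 2, define
\begin{align*}
H(\xi)=\sum_kh_ke^{\ii k\xi}\triangleq\eta\,\ell^{\alpha-1}\mathcal F(\xi)\sum_{|k|>2k_0}\frac{e^{\ii k\xi}}k.
\end{align*}
The partial sums of $\sum_{k\ge1}k^{-1}\sin k\xi$ are uniformly bounded, so
\begin{align}
|H(\xi)|\le C\eta\,\ell^\alpha(1+\ell|\xi|)^{-2},\qquad|\xi|\le\pi.
\label{eq.H}
\end{align}
The coefficients of $\mathcal F/\ell$ are nonnegative with sum one, and $\ell\le k_0$. Hence $h_k=0$ for $|k|\le k_0$, and
\begin{align}
\sum_{k=0}^sh_k\ge\eta\,\ell^\alpha\sum_{2k_0<k\le s-\ell}\frac1k.
\label{eq.hsum}
\end{align}

\emph{Step 2: the matrix.} Put $y_1=1-\mu F/\overline F$ and $y_2=H/F$. Then
\begin{align}
\widehat\GM\triangleq\begin{pmatrix}\mu&y_1&\overline y_2\\ \overline y_1&\mu&0\\ y_2&0&\mu\end{pmatrix}
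\quad\text{satisfies}\quad
\widehat\GM\begin{pmatrix}F\\ \overline F\\0\end{pmatrix}=\begin{pmatrix}\overline F\\F\\H\end{pmatrix}.
\label{eq.symbol}
\end{align}
We have $\nu^2-|y_1|^2=2\mu(\cos2\vartheta-\cos\phi)>0$. Division by $\nu+|y_1|\le2\mu$ gives
\begin{align*}
\nu-|y_1|\ge\cos2\vartheta-\cos\phi\ge2\sin(\phi/2)\sin(\phi/2-|\vartheta|).
\end{align*}
By \eqref{eq.slack} and \eqref{eq.H}, we can fix $\eta=\eta(\kappa)$ so that $|y_1|+|y_2|\le\nu$. The spectrum of $\widehat\GM(\xi)$ then lies in $[\kappa^{-1},\kappa]$.

Form the block Toeplitz matrix whose $(j,j')$ block, for $1\le j,j'\le J$, is the $(j-j')$-th Fourier coefficient of $\widehat\GM$. It is real and symmetric, since $\widehat\GM(\xi)$ is Hermitian and $\widehat\GM(-\xi)$ is its complex conjugate. Its diagonal entries equal $\mu$, and its spectrum lies in $[\kappa^{-1},\kappa]$. Denote its indices by $(j,1)$, $(j,2)$ and $(j,3)$.

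Place $(j,1)$ at position $pj$ and $(j,3)$ at position $pj+1$. Place $(j,2)$ at the position $e_j\equiv2\pmod3$ with
\begin{align*}
pj+K-\tau-2\le e_j\le pj+K-\tau.
\end{align*}
These positions are distinct and lie in $\{1,\dots,m\}$. Fill the remaining positions with a decoupled block $\mu\IM$. Call the resulting matrix $\GM$, and take $\AM=\GM^{1/2}$.

For $\ell\le a\le J-\ell$, define the vector $\vv^a$ by the first formula below, with zeros at the remaining positions. The second formula follows from \eqref{eq.symbol}:
\begin{align}
(\vv^a)_{(j,\cdot)}=(c_{j-a},\,c_{a-j},\,0),\qquad(\GM\vv^a)_{(j,\cdot)}=(c_{a-j},\,c_{j-a},\,h_{j-a}).
\label{eq.va}
\end{align}

\emph{Step 3: the path.} Let $T_a=\{pa+K-\tau,\dots,pa+K-1\}$. For $\ell\le a\le J-\ell$ and $t\in T_a$, set $\zv_t-\zv_{t-1}=\AM^T\vv^a/\tau$. At all other steps set $\zv_t=\zv_{t-1}$.

The row at position $i$ is active for $i\le t<i+K$. Since $p\ell\le K$ and $\tau+2\le p$, row $(j,1)$ is active throughout $T_a$ when $0\le j-a<\ell$. Likewise, row $(j,2)$ is active throughout $T_a$ when $0\le a-j<\ell$. So the path moves only along active rows.

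Choose $\zv_0$ by prescribing its residual $\AM\zv_0$ as follows. The residuals of the rows $(j,2)$ and $(j,3)$ are to vanish at the end of $T_j$. All other residuals are to vanish at time $0$. By \eqref{eq.va}, the entries of $\AM\zv_{t-1}$ on the active rows then behave as follows.
\begin{itemize}
\item The residual of $(j,1)$ is zero until $T_j$ begins, and it changes by at most $c_0=1$ during $T_j$. The row is inactive after $T_j$.
\item Row $(j,2)$ becomes active after $T_{j-1}$ has ended. Its residual has modulus at most $1$ for the first $\tau+2$ active steps, and it is zero afterwards.
\item The residual of $(j,3)$ is zero whenever the row is active, since only the coefficients $h_k$ with $0\le k\le k_0$ enter during that time.
\end{itemize}
The decoupled rows always have zero residual. From \eqref{eq.equiv}, \eqref{eq.cost} and $\|\vv^a\|\le C$, the sweep started at $\theta_0=\zv_0$ has
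\begin{align}
D\le CJ\Big(\lambda\tau+\frac1{\lambda\tau}\Big).
\label{eq.Dsmall}
\end{align}

\emph{Step 4: the initial error.} Let $J/2\le j\le J-\ell$. The initial residuals of $(j,2)$ and $(j,3)$ are $-F(0)$ and $-\sum_{k=0}^{j-\ell}h_k$. Since $j-2\ell\ge J/4$, inequality \eqref{eq.hsum} gives
\begin{align*}
\|\zv_0\|^2\ge cJ\ell^{\beta}\Big(1+\sum_{2k_0<k\le J/4}\frac1k\Big)^2\ge cJ\gamma^\beta L^2.
\end{align*}
With \eqref{eq.Dsmall}, this shows that $1-\rho^2\le C\gamma^{-\beta}L^{-2}$. As $\gamma\ge1$ here, \eqref{eq.lower} follows.

\emph{Step 5: the case $K<20p$.} Now $\gamma/60\le\lambda\tau\le\gamma\le120$ and $k_0\le20$. The choice $\AM=\IM$ gives $1-\rho^2=1-(1-\lambda)^{2K}\le2\gamma$. This suffices if $\gamma L\le1$, and also if $N/K$ is below any fixed constant.

Otherwise, repeat the construction with $\ell=1$ and $F=1$, omitting the rows $(j,2)$ and the second row and column of $\widehat\GM$. Choose $\eta$ so that $|H|\le\nu$. Then $\vv^a$ is the unit vector at $(a,1)$. Its image under $\GM$ has the entry $\mu$ at $(a,1)$, the entries $h_{j-a}$ at $(j,3)$, and zeros elsewhere. Step 3 again gives \eqref{eq.Dsmall}, so $D\le CJ/\gamma$. As $N/K$ is large, the rows $(j,3)$ alone give $\|\zv_0\|^2\ge cJL^2$. Hence $1-\rho^2\le C/(\gamma L^2)$, which is \eqref{eq.lower} for $\gamma L\ge1$.
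\end{pf}

We end the section with two consequences. The first covers overdetermined systems, where the exponent is governed by the local conditioning.

\begin{Corollary}
\label{cor.over}
Let the system be consistent, with $m\ge n$ and $\operatorname{rank}(\AM)=n$. Suppose that any $2K-1$ or fewer consecutive rows have a Gram matrix with spectrum in $[\kappa^{-1},\kappa]$. Then the sliding window with $\lambda=1$ satisfies
\begin{align*}
\rho^2\le1-\frac{c}{K^\beta\,(1+\|\AM\|^2L)^2\,\|\AM^\dagger\|^2},
\end{align*}
where $\AM^\dagger$ is the pseudo-inverse.
\end{Corollary}

\begin{pf}
Follow the proof of \eqref{eq.one}. Each $R_j$ consists of at most $2K-1$ consecutive rows, so Theorem~\ref{thm.N} and \eqref{eq.equiv} apply to it. Define $\Delta_j$ as the vector supported in $R_j$ with $\AM^T\Delta_j=\theta_{t_j}-\theta_{t_{j-1}}$. The whole matrix then enters only through $\|\GM\|=\|\AM\|^2$ and $\|\theta_0\|\le\|\AM^\dagger\|\|\rv_0\|$.
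\end{pf}

The second consequence concerns the ordinary KA, which uses one row at a time.

\begin{Corollary}
\label{cor.row}
Let the rows be independent, and let $\rho$ refer to the sliding window with $\lambda=1$. Replace each block projection by one unrelaxed pass of the KA through the rows of the window, and let $\tilde\rho$ be the norm of the resulting sweep. Then
\begin{align*}
\frac{c}{\log_2^2(2K)}\le\frac{1-\tilde\rho^2}{1-\rho^2}\le C\log_2^2(2K).
\end{align*}
In particular, for $m\ge2K$ the worst case of $1-\tilde\rho^2$ is $K^{-\beta}L^{-2}$, up to these factors.
\end{Corollary}

\begin{pf}
Let $\zv_t$ be the errors of the modified sweep, with $\zv_0=\theta_0$. By Theorem~\ref{thm.K} for blocks of single rows, $\|\PM_t\zv_t\|\le q\|\PM_t\zv_{t-1}\|$ with $1-q\ge c/\log_2^2(2K)$. Put $Z_0^2=\sum_t\|\PM_t\zv_{t-1}\|^2$ and $Z_1^2=\sum_t\|\PM_t\zv_t\|^2$, so that $Z_1\le qZ_0$. The modified sweep has dissipation $\tilde D=Z_0^2-Z_1^2$. In Lemma~\ref{lem.path} we have $\delta_t=\PM_t\zv_t$, so \eqref{eq.shadow} gives $|\sqrt D-Z_0|\le Z_1$. Therefore
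\begin{align*}
\frac{1-q}{1+q}\,D\le\tilde D\le\frac{1+q}{1-q}\,D.
\end{align*}
It remains to minimize over unit vectors $\theta_0$.
\end{pf}

\section{Discussion}
\label{sec.disc}
Below we compare \eqref{eq.main} with earlier bounds, with disjoint blocks and with a randomized order. The rows are independent and $m\ge2K$. Some values of the exponent are
\begin{center}
\begin{tabular}{c|cccccc}
$\kappa$ & $1.1$ & $\sqrt3$ & $2$ & $1+\sqrt2$ & $10$ & $100$\\ \hline
$\beta$ & $0.061$ & $1/3$ & $0.410$ & $1/2$ & $0.873$ & $0.987$
\end{tabular}
\end{center}

\subsection{Comparison with the bound given in \cite{ds}}
The argument of \cite{ds} rests on a displacement estimate. For $\lambda=1$ it reads $\|\theta_N-\theta_0\|^2\le ND$, and it holds for arbitrary blocks. For consecutive sweeps, Theorem~\ref{thm.N} replaces the factor $N$ by $12\kappa^2N^\beta$.

The small relaxation parameter $\lambda=\sqrt2/m$ is suggested in \cite{ds} for the classical KA. Formula \eqref{eq.main} identifies the best order of $\lambda$ for the sliding window. Its right-hand side is largest, up to constants, at $\lambda=1/(KL)$, where it is of order $1/L$. So under-relaxation removes the factor $K^\beta$, and no $\lambda\in(0,1]$ improves on the order $1/L$ in the worst case.

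\subsection{Comparison with the bounds given in \cite{go,oz}}
If every row is active $K$ times, then \eqref{eq.equiv} shows that
\begin{align}
K\kappa^{-2}\IM\preceq\sum_t\PM_t\preceq K\kappa^2\IM
\label{eq.frame}
\end{align}
on the row space. From this information, subspace correction theory gives
\begin{align*}
1-\rho^2\ge\frac{c\,\gamma}{(1+\gamma\log_2(2N))^{2}}.
\end{align*}
Theorem~\ref{thm.K} gains the factor $(1+\gamma)^{1-\beta}$ and replaces $\log_2(2N)$ by $L$. By Theorem~\ref{thm.low}, only the constant can be improved further. For $K=1$ and $\lambda=1$, we recover the known order $\log^{-2}m$.

\subsection{Comparison with disjoint blocks}
Let $\lambda=1$. The windows $S_K,S_{2K},\dots$ partition the rows. A sweep over these windows alone has $1-\rho^2\ge cL^{-2}$, by Theorem~\ref{thm.K}. On the matrix of Theorem~\ref{thm.low}, performing the intermediate projections as well lowers this guarantee to $CK^{-\beta}L^{-2}$ or less. For large $K$, the extra projections therefore make the sweep less contractive, however close the fixed number $\kappa>1$ is to one.

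\subsection{Comparison with a randomized order}
Let $\lambda=1$, and draw the $N$ windows independently and uniformly. The argument of Strohmer and Vershynin \cite{sv}, together with \eqref{eq.frame}, gives
\begin{align*}
\mathbb E\|\theta_N\|^2\le\Big(1-\frac{K}{\kappa^2N}\Big)^N\|\theta_0\|^2\le e^{-K/\kappa^2}\|\theta_0\|^2.
\end{align*}
The decay exponent per sweep is thus at least of order $K$ in random order, while its worst case in the natural order is $K^{-\beta}L^{-2}$.

The slow rate persists over many sweeps if their direction alternates. Indeed, a forward sweep followed by a backward sweep has the matrix $\MM^T\MM$, whose spectral radius is $\rho^2$. For repeated forward sweeps, Theorem~\ref{thm.low} concerns only the norm of one sweep.

\section{Summary}
\label{sec.sum}
For independent rows and $m\ge2K$, we have found the worst-case contraction of a sliding-window Kaczmarz sweep for all $0<\lambda\le1$, up to constants depending on the condition number. The cost of overlap is a power law with the exact exponent \eqref{eq.beta}.

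Two questions are left open. The first is whether the same exponent holds when a row may leave the block and return later in the sweep. Theorem~\ref{thm.low} shows that it cannot be smaller, but the identity \eqref{eq.lag} requires a consecutive sweep. The second is the optimal dependence on $\kappa$ of the constants in \eqref{eq.main}.

\end{document}
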